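# NOISY TENSOR COMPLETION WITH FIBERS MISSING IN ALL ORIENTATIONS: A SHARP COMPUTATIONAL THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Zhou, Jin and Zhao tested the Orientation Invariant Tubal Nuclear Norm (OITNN) on tensors whose rows, columns and tubes are all deleted at random, a setting that their theory does not cover. We determine when completion is possible in this setting and when it is possible in polynomial time. Let $d$ be the side length, $N$ the expected sample size, $F$ the smallest expected number of surviving fibers in one orientation, and $\sigma^2$ the noise variance. For bounded Tucker rank, the minimax risk is $d/N+d/F$ up to a logarithm. Assuming that noisy XOR is hard, consistent polynomial-time completion is possible exactly when $N\gg\sqrt{dF}$. For rank one, the transition away from trivial risk occurs sharply at $N=(1+\sigma^2)\sqrt{dF}$. These thresholds cover three-way tensors with unequal deletion rates and tensors of any order with equal rates, when $F$ is polynomially separated from its extreme values. For the three-way scheme of Wang et al., the threshold is $((1+\sigma^2)d)^{6/5}$ entries, below the $d^{3/2}$ barrier of uniform sampling.

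**Key words:** *tensor completion, missing fibers, estimation error, computational threshold*

**Mathematics Subject Classification:** *15A69, 62C20, 68Q17, 90C22*

## 1 Introduction

Tensor data in imaging and remote sensing often lose many entries at once. A dead pixel removes a tube, and a failed scan removes a row or a column. Most of the theory of tensor completion nevertheless assumes that entries are observed independently. For a $K$-way tensor of side $d$ and bounded rank, about $d\log d$ uniform samples are statistically sufficient. The known polynomial-time methods for general noisy tensors need about $d^{K/2}$ [3, 14, 16, 18]. Barak and Moitra [3] traced this barrier to random constraint satisfaction.

Wang, Zhou, Jin and Zhao [17] proved an error bound for the OITNN estimator under uniform sampling. Their most striking experiments use a second scheme, which deletes whole fibers at random in every orientation. For $K=3$, the observed entries are then the triangles of a random tripartite graph. They found this scheme harder than uniform sampling. To our knowledge, neither its statistical nor its computational limits have been determined.

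Dependent samples have mostly been studied as designs. Examples are tubal sampling [20], Cross sampling [19] and, closest to this work, the wedge sampling of Luo, Ma, Stephan and Zhu [12]. Building on [16], they sample pairs of entries on a common fiber and obtain efficient completion from nearly linearly many entries. Such results give sufficient conditions. A matching lower bound must establish hardness on a dependent mask in which informative pairs are present. Expansion of the mask alone does not ensure hardness [4].

This paper makes three contributions.

1). We locate the polynomial-time threshold (Theorem 6.4). For the scheme of [17] and rank-one tensors it is
$$N_*=(1+\sigma^2)^{\frac{2K}{2K-1}}\,d^{\frac{K(K-1)}{2K-1}}. \tag{1.1}$$
Above $(1+\eta)N_*$, rank-one sign tensors can be completed with vanishing error. Below $(1-\eta)N_*$, no polynomial-time method asymptotically beats the zero estimator, unless noisy XOR is easy. The reduction gives the exact constant, although its hypothesis concerns only exponents. For every bounded Tucker rank, polynomial-time consistency holds exactly when $N/N_*\to\infty$.

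2). We determine the minimax risk up to a logarithm (Theorem 5.3). Missing fibers make dense samples statistically worse, as observed in [17], while they make sparse samples computationally better.

3). We show that the OITNN estimator needs a constant fraction of all entries under this scheme, even for a noiseless three-way tensor of rank one (Proposition 3.3).

Several tools come from earlier work. We use Gram matrices with deleted diagonal as in [12, 14, 18], Grothendieck's inequality as in [8], Janson's inequality [10], self-avoiding walks [9, 13], and cloning of noisy bits [5]. Riordan [15] coupled the cliques of a random graph with a random hypergraph. Bresler, Guo and Polyanskiy [6] gave reductions between independent and dependent random graphs. Our reduction rests on a different step. It merges the variables that the mask ties together, and then moves the observed entries onto given XOR samples while preserving the law of the mask.

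Sec. 2 collects preliminaries and Sec. 3 describes the model. Sec. 4 gives two algorithms, which are analyzed in Sec. 5. Sec. 6 contains the lower bound and the main theorem, and Sec. 7 discusses limitations. The longer proofs are in the appendix.

## 2 Notations and Preliminaries

**Notations.** The order $K\ge3$ is fixed, every mode has size $d$, and $D=d^K$. Constants $c,C$ may change between lines and depend on fixed parameters. "W.h.p." means with probability $1-o(1)$ as $d\to\infty$. Let $\mathsf T(r)$ be the set of tensors with entries in $[-1,1]$ whose $K$ mode unfoldings have rank at most $r$. The error of an estimate of $\mathcal L^*$ is
$$\mathrm{err}(\hat{\mathcal L})=\|\hat{\mathcal L}-\mathcal L^*\|_F^2/D,$$
and its risk is the expected error. Contracting the first $K-2$ modes of $\mathcal A$ with vectors $\mathbf u=(u_1,\dots,u_{K-2})$ gives a matrix $\mathcal A[\mathbf u]$.

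A *vertex* is a pair $(k,i)\in[K]\times[d]$. We identify an entry with its $K$ vertices, and a mode-$k$ fiber with the $K-1$ vertices shared by its entries.

### 2.1 Norms

For an $n$-way tensor, put
$$\|\mathcal A\|_\square=d^{-n}\max_{v_1,\dots,v_n\in\{\pm1\}^d}\langle\mathcal A,v_1\otimes\dots\otimes v_n\rangle .$$
For $n=2$, sign vectors attaining a constant fraction of the maximum can be found in polynomial time [2].

The max-norm $\|M\|_{\max}$ is the least $\rho$ such that $M_{ij}=\langle a_i,b_j\rangle$ with $\|a_i\|^2,\|b_j\|^2\le\rho$. It satisfies $\|M\|_{\max}\le\sqrt{\operatorname{rank}M}\,\|M\|_\infty$ [11]. Let $\hat M$ be the Frobenius projection of $\tilde M$ onto a closed convex set that contains $M$ and lies in the max-norm ball of radius $\rho$. Grothendieck's inequality, whose constant is below 2, gives
$$\|\hat M-M\|_F^2\le\langle\tilde M-M,\hat M-M\rangle\le4\rho d^2\|\tilde M-M\|_\square. \tag{2.1}$$

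For $K=3$, take the unnormalized DFT of $\mathcal L$ along mode $k$, and let $\|\mathcal L\|_{\star,k}$ be the average nuclear norm of the $d$ resulting slices. The OITNN is $\|\mathcal L\|_{\star\mathrm o}=\sum_kw_k\|\mathcal L\|_{\star,k}$, with positive weights summing to 1.

### 2.2 Noisy XOR

Let $x\in\{\pm1\}^n$ be uniform. A noisy XOR sample consists of a uniform $K$-subset $S\subset[n]$ and a label in $\{\pm1\}$ with mean $\theta\prod_{i\in S}x_i$. Samples are independent given $x$. The following standard hypothesis is also called sparse LPN; see [1, 7].

**Conjecture 2.1.** For all constants $\theta\in(0,1)$ and $c>0$, polynomial-size circuits given $n^{K/2-c}$ samples have advantage $o(1)$ in distinguishing these labels from independent uniform signs.

Only the computational lower bounds use this conjecture. We suppress negligible finite-precision errors.

## 3 Noisy Tensor Completion with Missing Fibers

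### 3.1 The Observation Model

We observe $\mathcal B$ and $\mathcal Y=\mathcal B\odot(\mathcal L^*+\sigma\mathcal E)$, under two assumptions.

**Assumption 3.1** (Sampling). Each entry carries a Bernoulli($q_0$) bit, and each mode-$k$ fiber carries a Bernoulli($q_k$) bit. All bits are independent. The *bits of an entry* $\omega$ are its own bit and those of the $K$ fibers through it, and $\mathcal B_\omega$ is their product.

**Assumption 3.2** (Noise). The entries of $\mathcal E$ are independent of each other and of the bits. They have mean zero and variance at most 1, and need not be identically distributed.

The rates and $\sigma$ are known. Let $\Omega$ be the observed set, and define
$$p=\prod_{k=0}^Kq_k,\qquad N=pD,\qquad F=d^{K-1}\min_{k\ge1}q_k,$$
$$\nu=\frac N{\sqrt{dF}},\qquad\gamma=\frac NF,\qquad s=1+\sigma^2 .$$
Consider the bits of an entry that contain its mode-$l$ vertex. They all equal 1 with probability
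$$p/q_l\le\gamma/d. \tag{3.1}$$
Some results use the following conditions.

**(A)** $d^{1+\epsilon}\le F\le d^{K-1-\epsilon}$ for a constant $\epsilon\in(0,1)$.

**(B)** $q_1=\dots=q_{K-2}=\min_{k\ge1}q_k$.

**Remark 3.1.** Uniform sampling is the case $q_1=\dots=q_K=1$. The non-uniform scheme of [17] with sampling ratio $p$ is the case $q_0=1$, $q_1=\dots=q_K=q=p^{1/K}$. We call it the *equal-rate scheme*. Condition (B) holds for this scheme. For $K=3$ it always holds after renumbering the modes.

Two entries are *adjacent* if they lie on a common fiber. The connected components of $\Omega$ are its *clusters*. Distinct clusters have disjoint sets of bits. A *pair* along mode $k$ is a set of two entries on one mode-$k$ fiber. That fiber is its *hub*, and its two mode-$k$ vertices are its *tips*. A cluster is *small* if it is a single entry or a pair, and *large* otherwise.

### 3.2 The OITNN Estimator

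The estimator of [17] minimizes $\frac12\|\mathcal B\odot(\mathcal Y-\mathcal L)\|_F^2+\lambda\|\mathcal L\|_{\star\mathrm o}$ subject to $\|\mathcal L\|_\infty\le1$.

**Proposition 3.3.** *Consider the equal-rate scheme with $K=3$ and $\sigma=0$. For all weights there is a rank-one sign tensor such that, for every $\lambda>0$, the OITNN estimator satisfies*
$$\mathbb E\sqrt{\mathrm{err}(\hat{\mathcal L})}\ge\tfrac12(1-3\sqrt q).$$

This leaves two questions.

**Q1:** *How accurately can other estimators complete the tensor?*

**Q2:** *How many entries does every polynomial-time estimator need?*

We treat **Q1** in Secs. 4 and 5, and **Q2** in Sec. 6.

## 4 Algorithms

Assume (B), and put $\mathcal Z=\mathcal Y/p$ and $\beta=\max\{d/N,d/F,1/d\}$. For $k\le K-2$, let $G_k=d^{1-K}L^*_{(k)}L^{*\top}_{(k)}$, where the subscript denotes the mode-$k$ unfolding. Let $\tilde G_k$ be $q_kp^{-2}d^{1-K}Y_{(k)}Y_{(k)}^\top$ with its diagonal set to zero. Off the diagonal it is unbiased for $G_k$.

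**Algorithm 1** (Bounded Tucker rank). Set $\tau=\beta^{1/(3K-4)}$.

1. For $k\le K-2$, project $\tilde G_k$ onto $\{M\succeq0:M_{ii}\le1\}$ to obtain $\hat G_k$. Keep its orthonormal eigenvectors with eigenvalue at least $\tau d$.
2. For each tuple $\mathbf u$ of kept eigenvectors, project $\mathcal Z[\mathbf u]$ onto the max-norm ball of radius $\sqrt{rd^{K-2}}$ to obtain $\hat M_{\mathbf u}$.
3. Output $\sum_{\mathbf u}u_1\otimes\dots\otimes u_{K-2}\otimes\hat M_{\mathbf u}$.

The second algorithm takes constants $\nu_0\le\nu$ and $m_0\le1$ with $\nu_0m_0>s$.

**Algorithm 2** (Rank one). Set $\rho=\frac12\big(1+s^2/(\nu_0m_0)^2\big)$ and $\ell=\lceil\log d/\log(1/\rho)\rceil$.

1. Discard observed entries independently so that $\nu=\nu_0$, and update $p$ and $\mathcal Z$.
2. For $k\le K-2$, let $A_{ii'}$ be the sum of $\mathcal Y_\omega\mathcal Y_{\omega'}$ over the clusters $\{\omega,\omega'\}$ with tips $(k,i),(k,i')$. Let $S_{ij}$ be the sum of $\prod_{t=1}^\ell A_{i_{t-1}i_t}$ over all sequences $i=i_0,\dots,i_\ell=j$ of distinct indices.
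3. Clip the entries of $dS/(\|S\|_F\log^2d)$ to $[-1,1]$, reading $0/0$ as 0. Let $V_k$ be the set of its rows.
4. For each $\mathbf v\in V_1\times\dots\times V_{K-2}$, apply [2] to $\mathcal Z[\mathbf v]$ to obtain $v_{K-1},v_K$. Keep the tuple with the largest $w_0=\langle\mathcal Z,v_1\otimes\dots\otimes v_K\rangle/D$.
5. If $w_0<\log^{-4K}d$, output 0. Otherwise, let $w_k$ be $d^{1-K}$ times the contraction of $\mathcal Z$ with all $v_l$, $l\ne k$. Output $w_0^{1-K}w_1\otimes\dots\otimes w_K$, clipped to $[-1,1]$.

**Complexity analysis:** Algorithm 1 solves polynomially many semidefinite programs. Algorithm 2 enumerates the paths formed by observed pairs. The expected number of paths of length at most $\ell$ is at most $\sum_{t\le\ell}d\nu_0^{2t}=d^{O(1)}$. We output 0 if the count exceeds $d$ times this bound, which has probability at most $1/d$.

## 5 Statistical Performance

Put $\delta_0=\|\mathcal Z-\mathcal L^*\|_\square$ and $\delta_k=\|\tilde G_k-G_k\|_\square$.

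**Lemma 5.1.** *If $\|\mathcal L^*\|_\infty\le1$ and (B) holds, then for $k\le K-2$,*
$$\mathbb E\delta_0\le C\sqrt{s\beta},\qquad\mathbb E\delta_k\le Cs\big(\nu^{-1}+\sqrt{d/F}\big)+1/d .$$

**Lemma 5.2.** *Assume (A) and (B). Let $\mathcal L^*=x_1\otimes\dots\otimes x_K$ with $x_k\in[-1,1]^d$ and $\|\mathcal L^*\|_F^2\ge m_0D$. Then w.h.p. each $V_k$ contains a vector $v$ with $|\langle v,x_k\rangle|\ge d/\log^4d$.*

The first theorem places no restriction on computation.

**Theorem 5.3** (Minimax risk). *Suppose also that $\mathbb Ee^{|\mathcal E_\omega|/\varrho}\le2$ for a constant $\varrho$. Some estimator has risk at most*
$$C_{K,\sigma,\varrho}\,(r^K+rd)\Big(\frac1N+\frac1F\Big)\log d$$
*on $\mathsf T(r)$. If $\min_{k\ge1}q_k\le1/2$, every estimator has worst-case risk at least $c\min\{1,d/N+d/F\}$ on $\mathsf T(1)$.*

Take $K=3$ and a fixed sampling ratio $p\le1/8$. Up to logarithms, the equal-rate scheme has risk $1/d$, whereas uniform sampling has risk at most $1/d^2$. This agrees with the comparison reported in [17].

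**Theorem 5.4.** *If (B) holds and $\beta\le1$, then Algorithm 1 satisfies, on $\mathsf T(r)$,*
$$\mathbb E\,\mathrm{err}\le C_K\sqrt s\,\Big(\sqrt{r/\nu}+r\beta^{1/(3K-4)}\Big).$$

**Theorem 5.5.** *Assume (A), (B), $\nu\ge\nu_0$ and $\nu_0m_0>1+\sigma^2$. Uniformly on $\mathsf T(1)$, Algorithm 2 has risk at most $m_0+o(1)$. Its risk is $o(1)$ if $\|\mathcal L^*\|_F^2\ge m_0D$.*

## 6 The Computational Threshold

Call the tips of a pair its *ports*. For a connected set of at least three entries, all its vertices are ports. Let $\Gamma$ be the bipartite graph between all $Kd$ vertices and the clusters of size at least two, in which each cluster is joined to its ports.

**Lemma 6.1** (Small components). *Assume (A) and $\nu\le\nu_1<1$. There is a constant $H$ such that the following holds w.h.p. for each fixed $\delta>0$. Every component of $\Gamma$ has at most $d^\delta$ nodes, and its large clusters have at most $H$ entries in total.*

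A *move* on a small cluster $C$ proposes a new position $C'$. For a single entry, $C'$ is a uniform entry. For a pair, $C'$ has the same tips and a uniform hub. If $C$ and $C'$ have disjoint sets of bits, we exchange the values of corresponding bits. The move is accepted if the new clusters are exactly the old ones with $C$ replaced by $C'$. In every other case the old state is kept.

**Lemma 6.2** (Relocation). *Assume (A) and $\nu\le1$. Number the small clusters uniformly at random, and perform $R$ moves on each in turn. The resulting bits have exactly the law in Assumption 3.1. For a sufficiently large constant $R$, w.h.p. every small cluster has an accepted move.*

These lemmas let us build a completion instance from uniformly located XOR samples.

**Theorem 6.3.** *Assume Conjecture 2.1. Fix $\sigma>0$, $\nu_0>0$ and $\alpha\in(0,1]$ with $\alpha^2(\nu_0-1)<\sigma^2$. Along any sequence of dimensions on which (A) holds and $\nu\le\nu_0$, every polynomial-time estimator has worst-case risk at least $\alpha^2-o(1)$. This holds already for rank-one tensors with entries $\pm\alpha$ and bounded noise of variance exactly $\sigma^2$.*

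Combining Theorems 5.4, 5.5 and 6.3 gives the main result. The worst case is taken over the tensor and the noise distributions.

**Theorem 6.4** (Main theorem). *Assume Conjecture 2.1, (A) and (B), and fix $r\ge1$ and $\sigma>0$.*

*(i) Some polynomial-time estimator has worst-case risk $o(1)$ on $\mathsf T(r)$ if and only if $N/\sqrt{dF}\to\infty$.*

*(ii) Let $\nu=N/\sqrt{dF}$ be constant. Let $\mathcal R(\nu)$ be the infimum, over polynomial-time estimators, of the upper limit of the worst-case risk on $\mathsf T(1)$. Then*
$$\mathcal R(\nu)=1\quad\text{if }\nu\le1+\sigma^2,$$
$$\frac{\sigma^2}{\nu-1}\le\mathcal R(\nu)\le\frac{1+\sigma^2}{\nu}<1\quad\text{if }\nu>1+\sigma^2 .$$

*(iii) On rank-one sign tensors, the same infimum equals 1 if $\nu<1+\sigma^2$, and 0 if $\nu>1+\sigma^2$.*

In the equal-rate scheme, $\nu^2=d^Kq^{2K-1}$. Hence $\nu=1+\sigma^2$ is equivalent to (1.1), and (A) holds with $\epsilon=1/3$ whenever $\nu$ is of constant order. An estimator can delete further fibers itself, so the optimal risk is monotone in $q$. The conclusions therefore extend to all $q$. The threshold exponents for $K=3,4,5$ are $6/5$, $12/7$ and $20/9$. For every $K$, the exponent lies strictly between the statistical exponent 1 and the uniform-sampling exponent $K/2$.

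## 7 Conclusion and Discussion

With missing fibers, statistical accuracy is governed by $\min\{N,F\}$. Efficient completion is governed by $N^2/F$, which counts pairs of observations on a common fiber.

The results have three limitations.

1) The computational lower bound is conditional. Its constant refers to the least favorable noise of a given variance, and may differ for Gaussian noise.

2) For $r>1$, we determine the order of the threshold but not its constant or the optimal decay in $\nu$.

3) The upper bounds concern cubical tensors of bounded Tucker rank, a smaller class than those of low tubal rank in all orientations. For $K\ge4$, the algorithms also require (B).

## A Proofs of the Results in Secs. 3 and 5

We begin with a form of Janson's inequality.

**Lemma A.1.** *Let $\xi_j$ be independent, nonnegative and square integrable. Let $Z_e=c_e\prod_{j\in I_e}\xi_j$ with $c_e\ge0$ and $I_e\neq\emptyset$. Put $X=\sum_eZ_e$ and $V=\sum_{I_e\cap I_{e'}\ne\emptyset}\mathbb EZ_eZ_{e'}$. Then*
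$$\mathbb Ee^{-t(X-\mathbb EX)}\le e^{t^2V/2}\qquad(t\ge0).$$
*For any finite family $\mathcal F$ of functions with values in $[-1,1]$,*
$$\mathbb E\max_{f\in\mathcal F}\Big|\sum_ef(e)(Z_e-\mathbb EZ_e)\Big|\le\sqrt{8V\log(2|\mathcal F|)}.$$

*Proof.* Put $\psi(t)=\mathbb Ee^{-tX}$, and let $X_e$ be the sum of the $Z_{e'}$ with $I_{e'}\cap I_e\ne\emptyset$. Tilting by $Z_e$ gives a product measure and preserves the law of $X-X_e$. Harris' inequality for that measure gives
$$\mathbb EZ_ee^{-tX}\ge\mathbb E[Z_ee^{-tX_e}]\,\mathbb Ee^{-t(X-X_e)}\ge(\mathbb EZ_e-t\,\mathbb EZ_eX_e)\psi(t).$$
Thus $-(\log\psi)'\ge\mathbb EX-tV$, and integration proves the first claim.

Write $T(f)$ for the sum in the second claim. Then $|T(f)|=T(1)+\max_\pm\{-T(1\pm f)\}$, and $\mathbb ET(1)=0$. The first claim applies to each $-T(1\pm f)$ with $4V$ in place of $V$. The exponential-moment bound for a maximum finishes the proof. ∎

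### A.1 Proofs for Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* Let $X_\omega=\mathcal L^*_\omega+\sigma\mathcal E_\omega$, so that $\mathbb EX_\omega^2\le s$. Apply Lemma A.1 separately to $\mathcal B_\omega X_\omega^+/N$ and $\mathcal B_\omega X_\omega^-/N$. By (3.1), $V\le s(1+K\gamma)/N$. There are at most $2^{Kd}$ test functions, which gives the first bound.

For the second, let $e=(\omega,\omega')$ range over ordered pairs along mode $k$. Put $W=d^{K+1}p^2/q_k=\nu^2d$. The identity
$$X_\omega X_{\omega'}=2X_\omega^+X_{\omega'}^++2X_\omega^-X_{\omega'}^--|X_\omega||X_{\omega'}|$$
reduces $\mathcal Y_\omega\mathcal Y_{\omega'}/W$ to three families covered by Lemma A.1.

If $e'$ shares a bit with $e$, it has $t\le2$ vertices outside $e$, and there are $O(d^t)$ such $e'$. Given that $e$ is observed, $e'$ is observed with probability at most $(\gamma/d)^t$. For $t=1$ this is (3.1). For $t=2$ exactly one fiber is shared, so the probability is $p^2/(q_kq_l)$ for some $l$. Hence
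$$V\le Cs^2\,\frac{1+\gamma^2}W=Cs^2\Big(\frac1{\nu^2d}+\frac1F\Big).$$
There are at most $4^d$ test functions. The deleted diagonal contributes at most $1/d$. ∎

*Proof of Lemma 5.2.* Changing the signs of slices only conjugates $S$ by a diagonal sign matrix, so assume all $x_l\ge0$. Write
$$x=x_k,\quad m_k=\|x\|^2/d,\quad m=\|\mathcal L^*\|_F^2/D,\quad g=\nu^2m,$$
$$a=g/(dm_k),\qquad b=s^2\nu^2/d+\nu^4/d^2 .$$
Then $m_k\ge m\ge m_0$, and $db\le\rho g^2$ for large $d$. A given pair is observed with probability $p^2/q_k$. Summing this probability times $\mathcal L^*_\omega\mathcal L^*_{\omega'}$ over the pairs with tips $i,i'$ gives $ax(i)x(i')$.

*First moment.* Draw $\ell+1$ tips and $\ell$ hubs by choosing each mode-$l$ vertex independently, with probability proportional to $x_l(\cdot)^2$. All these vertices are distinct with probability $1-O(\ell^2/d)$. In that case the $\ell$ pairs have disjoint bits, since every bit of a pair contains a vertex of its hub.

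Condition on these pairs being observed. Consider an entry outside one of the pairs that differs from an entry of that pair in one vertex $v$.

- If $v$ is not in another hub, none of the entry's bits containing $v$ has been conditioned on. It is observed with probability at most $\gamma/d$. There are $O(\ell d)$ such entries.
- If $v$ is in another hub, the entry's mode-$k$ fiber meets two hubs and has not been conditioned on. It is observed with probability at most $q_k\le d^{-\epsilon}$. There are $O(\ell^2)$ such entries.

Since $\gamma=O(d^{-\epsilon/2})$, all $\ell$ pairs are clusters with conditional probability $1-o(1)$. Therefore
$$\mathbb E\,x^\top Sx\ge(1-o(1))\,dm_kg^\ell .$$

*Second moments.* The probability that distinct pairs are all clusters is at most the product of their observation probabilities. Fix two self-avoiding index paths. It follows that the expected product of their $A$-weights is bounded by a product of factors: $b$ for each common edge, and $ax(i)x(i')$ for each other edge.

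Suppose that the common edges form $h$ maximal segments with $t$ edges in total. Their positions, lengths and orientations can be chosen in at most $(2\ell^3)^h$ ways. Summation gives at most $d$ for each of the $t+h$ segment vertices, and at most $dm_k$ for each other vertex of either path. One such pattern thus contributes to $\mathbb E(x^\top Sx)^2$ at most
$$a^{2(\ell-t)}b^td^{t+h}(dm_k)^{2(\ell+1-t-h)}\le(dm_kg^\ell)^2(dm_k^2)^{-h}. \tag{A.1}$$
Summing over patterns gives $(1+o(1))(dm_kg^\ell)^2$. By Chebyshev's inequality, $x^\top Sx\ge\frac12dm_0g^\ell$ w.h.p.

In $\mathbb E\|S\|_F^2$, the two paths have the same endpoints. Identical paths contribute at most $d^{\ell+1}b^\ell\le d\rho^\ell g^{2\ell}\le g^{2\ell}$. For distinct paths, count the common initial and final pieces as segments, even if they are single vertices. Then $h\ge2$, there are at most $\ell^2(2\ell^3)^{h-2}$ patterns, and (A.1) still bounds each contribution. So $\mathbb E\|S\|_F^2=O(\ell^2g^{2\ell})$, and $\|S\|_F\le g^\ell\log^{3/2}d$ w.h.p.

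*Rounding.* The matrix $\bar S=dS/\|S\|_F$ now satisfies $x^\top\bar Sx\ge2d^2/\log^2d$. Clipping at level $\log^2d$ changes it by at most $d^2/\log^2d$ in entrywise $l_1$-norm. The matrix of Step 3 therefore has quadratic form at least $d^2/\log^4d$ at $x$. One of its rows has the required inner product. ∎

### A.2 Proofs for Theorems 5.3 to 5.5

*Proof of Theorem 5.3.* Discretizing a Tucker decomposition gives a $1/D$-net $\mathcal N\subset\mathsf T(r)$ in $l_\infty$, with $\log|\mathcal N|\le C(r^K+rd)\log d$. With $\Delta=\mathcal L-\mathcal L^*$, least squares over $\mathcal N$ minimizes
$$Q(\mathcal L)=\sum_{\omega\in\Omega}(\Delta_\omega^2-2\sigma\mathcal E_\omega\Delta_\omega).$$
Put $\mu(\mathcal L)=p\|\Delta\|_F^2$ and $t=c/(1+K\gamma)$, with $c$ small. Integrate out the noise, and then apply Lemma A.1 with $V\le4(1+K\gamma)\mu$. This gives
$$\mathbb Ee^{-tQ}\le\mathbb E\exp\Big(-\frac t2\sum_\Omega\Delta_\omega^2\Big)\le e^{-t\mu/4}.$$
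Hence $\mathbb E\max_{\mathcal N}(\mu/4-Q)\le t^{-1}\log|\mathcal N|$. Comparison with the nearest net point gives $\mathbb EQ(\hat{\mathcal L})\le1$. Since $\mathrm{err}=\mu(\hat{\mathcal L})/N$, the upper bound follows.

For the lower bound, let $z$ be a uniform sign vector. Choose a box $I\subset[d]^{K-1}$ with $c\min\{1/p,d^{K-1}\}\le|I|\le1/(2p)$, and take $\mathcal L^*=z\otimes1_I$. With probability at least $1/2$, no observed entry involves a given $z_i$. The Bayes risk is thus at least $|I|/(2d^{K-1})\ge c\min\{1,d/N\}$.

Next suppose that $q_1$ is the smallest fiber rate. Choose a box $I\subset[d]^{K-2}$ with $c\min\{1/q_1,d^{K-2}\}\le|I|\le1/(2q_1)$, and take $\mathcal L^*=\mathbf 1\otimes z\otimes1_I$. Each $z_i$ occurs on only $|I|$ mode-1 fibers. The same argument gives $c\min\{1,d/F\}$. ∎

*Proof of Theorem 5.4.* By (2.1), $\|\hat G_k-G_k\|_F\le2d\sqrt{\delta_k}$. Let $P_k$ project onto the kept eigenvectors. Let $\Pi$ project onto the range of $(I-P_k)G_k(I-P_k)$, which has dimension at most $r$. Then
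$$D^{-1}\|(I-P_k)L^*_{(k)}\|_F^2=d^{-1}\langle\Pi,G_k\rangle\le r\tau+2\sqrt{r\delta_k}.$$
The diagonal of $\hat G_k$ is at most 1. So at most $1/\tau$ eigenvectors are kept, and their entries are at most $(\tau d)^{-1/2}$ in absolute value.

Each $\mathcal L^*[\mathbf u]$ has rank at most $r$ and entries bounded by $d^{(K-2)/2}$. It therefore lies in the ball of Step 2, and (2.1) gives
$$\|\hat M_{\mathbf u}-\mathcal L^*[\mathbf u]\|_F^2\le4\sqrt r\,\tau^{-(K-2)/2}D\delta_0 .$$
By orthogonality,
$$\mathrm{err}\le\sum_{k\le K-2}\big(r\tau+2\sqrt{r\delta_k}\big)+4\sqrt r\,\tau^{-3(K-2)/2}\delta_0 .$$
Take expectations, and use Lemma 5.1 and the value of $\tau$. ∎

*Proof of Theorem 5.5.* By Lemma 5.1 and (A), $\delta_0\le d^{-\epsilon/5}$ w.h.p. Define $w_0^*,w_k^*$ with $\mathcal L^*$ in place of $\mathcal Z$. For every tuple of vectors in $[-1,1]^d$,
$$|w_0-w_0^*|\le\delta_0,\qquad\|w_k-w_k^*\|_1\le d\delta_0,\qquad w_1^*\otimes\dots\otimes w_K^*=(w_0^*)^{K-1}\mathcal L^* .$$
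If $w_0\ge\log^{-4K}d$, the output thus has $l_1$-error at most $CD\delta_0\log^{4K^2}d=o(D)$. It is bounded, so $\mathrm{err}=o(1)$. Otherwise the output is 0, with error $\|\mathcal L^*\|_F^2/D$.

Suppose that $\|\mathcal L^*\|_F^2\ge m_0D$. By Lemma 5.2, w.h.p. some $\mathbf v$ has $\|\mathcal Z[\mathbf v]\|_\square\ge d^{K-2}(m_0\log^{-4(K-2)}d-\delta_0)$. Step 4 then returns $w_0\ge\log^{-4K}d$. The exceptional events contribute $o(1)$, since $\mathrm{err}\le4$. ∎

### A.3 Proof for Proposition 3.3

By symmetry, assume $w_1+w_2\ge2/3$. Each Fourier coefficient of a uniform sign vector has second absolute moment $d$ and fourth absolute moment at most $3d^2$. By Hölder's inequality, some sign vector $u$ has a DFT of $l_1$-norm at least $d^{3/2}/2$.

Take $\mathcal L^*=u\otimes u\otimes\mathbf 1$. Bound the nuclear norm of each Fourier slice below by its Frobenius norm. The triangle and Cauchy–Schwarz inequalities give, for all $\mathcal L$,
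$$\|\mathcal L\|_{\star,k}\ge d^{3/2}/2-\|\mathcal L-\mathcal L^*\|_F\qquad(k=1,2).$$
Let $\mathcal L'$ be $\mathcal L^*$ with the deleted mode-3 fibers set to zero. It is feasible and fits the data exactly. It is constant along mode 3, so in each orientation its Fourier slices have total rank at most $d$. Thus
$$\|\hat{\mathcal L}\|_{\star\mathrm o}\le\|\mathcal L'\|_{\star\mathrm o}\le\|\mathcal L'\|_F .$$
It follows that $\|\hat{\mathcal L}-\mathcal L^*\|_F\ge d^{3/2}/2-\frac32\|\mathcal L'\|_F$. Finally, $\mathbb E\|\mathcal L'\|_F\le\sqrt{qd^3}$. ∎

## B Proofs of the Results in Sec. 6

### B.1 Proofs for Lemmas 6.1 and 6.2

In both lemmas, $\gamma=\nu\sqrt{d/F}\le d^{-\epsilon/2}$.

*Proof of Lemma 6.1.* Give a connected set $C$ of entries the weight $\Pr(C\subset\Omega)$. Build $C$ by adding adjacent entries one at a time. Each step adds at most one vertex. By (3.1), a set with $K+j$ vertices has weight at most $p(\gamma/d)^j$. The total weight of such sets is therefore
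$$O_j(N\gamma^j)=O_j(d\gamma^{j-1}).$$
Put $J=\lceil3/\epsilon\rceil$. W.h.p. no observed connected set has $K+J+1$ vertices, so every cluster has at most $K+J$. From now on, count only sets within this bound.

The pairs with a given tip have total weight at most $\nu^2$. A connected set of at least three entries has $j\ge2$. By symmetry, such sets through a given vertex have total weight $O(\gamma)$. So, starting from a vertex, the total weight of choosing a set with that port and then another of its ports is at most
$$\nu_1^2+O(\gamma)\le\rho_1<1. \tag{B.1}$$

Fix $u$, and count $u$-tuples of distinct clusters in one component of $\Gamma$. Take a minimal subtree containing the tuple. Call a node *special* if it belongs to the tuple or has degree at least 3 in the subtree. There are at most $2u$ special nodes, joined by at most $2u$ paths. Hence there are at most $C_u(n+1)^{2u}$ shapes with $n$ non-special cluster nodes.

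Distinct clusters have disjoint bits, so a realization of a shape has probability at most the product of its weights. Root the tree at a cluster of the tuple, and sum from the leaves. Each non-special cluster, together with its child, contributes at most $\rho_1$ by (B.1). Each special cluster, together with its children, contributes $O_u(1)$, or $O_u(\gamma)$ if it is required to be large. The root contributes a further factor $O(d)$.

The sum over shapes converges. The expected number of tuples is therefore $O_u(d)$, and it is $O_u(d\gamma^u)$ for tuples of large clusters. Taking $u>2/\delta$ bounds the component sizes by Markov's inequality. Taking $u=J$ shows that w.h.p. no component has $J$ large clusters. We may take $H=J2^{K+J}$. ∎

*Proof of Lemma 6.2.* A state consists of the bits and a numbering of the small clusters, where $C'$ inherits the number of $C$. An accepted move permutes bits of equal rate and preserves the number of small clusters. It therefore connects two states of equal probability. The reverse proposal is equally likely and is also accepted. So a move on the $j$-th cluster, read as doing nothing if that cluster does not exist, preserves the law.

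Call a fiber *blocked* if it passes through an entry all of whose other bits equal 1. We claim that a move is accepted if no fiber through $C'$ is blocked.

In that case no observed entry shares a bit with $C'$. The exchange thus makes $C'$ observed and every entry of $C$ unobserved. The other clusters keep their bits and are not adjacent to $C'$. Only bits of $C'$ are raised, and two distinct fibers through $C'$ can meet only in an entry of $C'$. Any further new entry would therefore use exactly one raised bit, whose fiber would have been blocked. This proves the claim.

Fix distinct modes $k,l,t$ and a vertex $(k,i)$. The expected number of kept mode-$t$ fibers containing $(k,i)$ is $q_td^{K-2}\ge F/d\ge d^\epsilon$. By Chernoff's bound, the actual number is at most twice its mean, except with probability $e^{-d^\epsilon/3}$. Condition on mode-$t$ fiber bits with this property.

Let $U_j$ be the blocked fraction of the mode-$l$ fibers containing $(k,i)$ and $(t,j)$. The unconditioned bits on which $U_j$ depends all contain $(t,j)$, so the $U_j$ are independent. By a union bound, their average has expectation at most $2dp/q_l\le2\gamma$. By Hoeffding's inequality, it exceeds $2\gamma+d^{-1/3}$ with probability at most $e^{-2d^{1/3}}$.

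Take a union bound over $k,l,i$. A proposal involves at most $2K-1$ fibers. Each is uniform among the fibers of its mode, or among those containing a fixed tip. So, outside a set of states of probability $e^{-d^c}$, every move is rejected with probability at most $d^{-c}$.

The state has the stationary law when work on a cluster begins, and it is unchanged until a move is accepted. Some cluster therefore fails to move with probability at most $D(e^{-d^c}+d^{-cR})$. This is $o(1)$ for large constant $R$. ∎

### B.2 Proof for Theorem 6.3

The hypothesis says that $\nu_0\alpha^2/(\alpha^2+\sigma^2)<1$. Choose $\theta_1<1$ so close to 1 that
$$\pi:=\frac{\alpha^2}{\theta_1^2(\alpha^2+\sigma^2)}\quad\text{satisfies}\quad\pi<1,\qquad\pi\nu_0<1 .$$
We first work in the *thinned model*, where $q_0$ is replaced by $\pi q_0$. Both lemmas apply to it. Fix their constants $H\ge2$ and $R$, and put $\delta=\epsilon/(8K+12)$.

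*Cloning.* Let $P_\pm$ be the law of $H$ independent signs with mean $\pm\theta_1$. Choose $\theta<1$ such that $|P_+-P_-|\le\theta(P_++P_-)$ pointwise. Given a sign $y$, sample from the probability distribution
$$\tfrac12(P_++P_-)+\tfrac y{2\theta}(P_+-P_-).$$
If $y$ has mean $\pm\theta$, the result has law $P_\pm$.

Take noisy XOR with this $\theta$, with the $n=Kd$ vertices as variables. Keep the constant fraction of samples that have one vertex in each mode. These *raw samples* $(t,y)$ have a uniform position $t\in[d]^K$. For signs $z$ on the vertices, write $z_\omega$ for their product over the entry $\omega$.

*Step 1: Merging variables.* Draw the bits of the thinned model and compute $\Gamma$. For each component, take a fresh raw sample $(t,y)$, and set $\phi(k,i)=(k,t_k)$ for all its vertices $(k,i)$. Put $z=x\circ\phi$, where $x$ is the hidden assignment.

The two entries of a pair cluster have the same value of $z_\omega$, because its tips are in one component. Every entry of a large cluster has $z_\omega=x_t$, for the sample $(t,y)$ of its component. Label these entries with distinct clones of $y$.

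W.h.p. the conclusion of Lemma 6.1 holds. Also, w.h.p. each vertex receives preimages from at most $\log d$ components, by the usual bound for $d$ balls in $d$ bins. Every preimage under $\phi$ then has size at most $M=\lceil d^{2\delta}\rceil$. Stop if either property fails.

*Step 2: Samples for $z$.* Take a fresh raw sample $(t,y)$ and independent uniform $j_1,\dots,j_K\in[M]$. If each $\phi^{-1}(k,t_k)$ has a $j_k$-th element, output the entry $\omega$ formed by these elements, with label $y$. Otherwise discard the sample. Every entry is output with probability exactly $(dM)^{-K}$. These *derived samples* therefore have independent uniform positions, and labels of mean $\theta z_\omega$.

*Step 3: Relocation.* Run the moves of Lemma 6.2, using a fresh derived sample for each proposal. For a single entry, propose the position of the sample. For pairs along mode $k$, use a separate stream of derived samples, queued by their $k$-th coordinate. A pair with tips $(k,i),(k,i')$, $i<i'$, takes the next sample in queue $i$. It proposes the mode-$k$ fiber through that sample as its new hub. These proposals have the required law.

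Label each small cluster with clones of the label of its last accepted proposal. Stop if some cluster has none.

W.h.p. there are at most $\sqrt{dF}\,d^\delta$ proposals for single entries. Each queue is used at most $Rd^\delta$ times, so w.h.p. $d^{1+2\delta}$ derived samples per stream suffice. Allowing $d$ more for the test below, w.h.p. the number of XOR samples used is at most
$$\sqrt{dF}\,d^{(2K+3)\delta}\le d^{K/2-\epsilon/4}.$$
Stop if this budget is exceeded.

*Step 4: The completion instance.* Draw independent uniform signs $\zeta$ on the vertices. Give each observed entry with label $y_\omega$ the value $\alpha\zeta_\omega y_\omega/(\pi\theta_1)$. Then raise each zero entry bit independently with probability $(q_0-\pi q_0)/(1-\pi q_0)$. Give the newly observed entries the value 0.

Put $\mathcal L^*_\omega=\alpha\zeta_\omega z_\omega$. Because of $\zeta$, this is $\alpha$ times a uniform rank-one sign tensor, independent of the bits. No choice of positions depended on a label. Given $x$ and all positions, the labels $y_\omega$ are therefore independent with means $\theta_1z_\omega$.

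The construction stops with probability $o(1)$. By Lemma 6.2, its output is within $o(1)$ in total variation of the following model. The bits satisfy Assumption 3.1. Given the bits and $\mathcal L^*$, the observed values are independent, and each is nonzero with probability $\pi$. Each has mean $\mathcal L^*_\omega$ and second moment $\alpha^2/(\pi\theta_1^2)=\alpha^2+\sigma^2$. The noise is thus bounded and has variance $\sigma^2$.

*Step 5: The test.* Suppose that a polynomial-time estimator has worst-case risk at most $(1-c)\alpha^2$ for infinitely many $d$. Run it on the instance, clip its output to $[-\alpha,\alpha]$, and put $A_\omega=\zeta_\omega\hat{\mathcal L}_\omega/\alpha$. The correlation $\chi=D^{-1}\sum_\omega A_\omega z_\omega$ satisfies $\mathrm{err}/\alpha^2\ge1-2\chi$ and $\chi\le1$. Hence $\chi\ge c/4$ with probability at least $c/4-o(1)$.

Take $d$ fresh derived samples $(\omega,y)$. Accept if the construction has not stopped and the average of $A_\omega y$ is at least $\theta c/8$. For noisy XOR labels, this average concentrates at $\theta\chi$, so the test accepts with probability at least $c/4-o(1)$. For uniform labels it concentrates at 0, so the test accepts with probability $o(1)$. This contradicts Conjecture 2.1. ∎
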